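\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\numberwithin{algorithm}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{Structured Sparsity via Denoising:\\ A Converse for Few-Pass, Subquadratic-Memory\\ Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a vector in the unit ball of $\R^m$ from $n$ Gaussian linear measurements with Gaussian noise of fixed variance $\sigma^2>0$. Alternating methods for structured sparsity divide this task into a linear-algebra step and a denoising step that never sees the design matrix. We prove that such a division loses almost nothing against any algorithm that makes $k$ passes with $S$ bits of memory, provided $k^2\log(2k)(S+n)\le cn^2$. Every such algorithm can be converted into an alternating method that uses $(1+\eta)n$ measurements and a constant number of iterations, and that matches its squared error to within $\eta$ on every signal. The constants depend only on $\sigma$ and $\eta$. No prior on the signal and no relation between $m$ and $n$ is assumed; the denoisers need not be efficiently computable. It follows that, for every signal class, minimax denoising gives a lower bound on the sample size of these algorithms, which is sharp when $m\log(mn)=o(n^2)$. For signals supported on $J_0=o(J)$ of $J$ overlapping groups of bounded size and overlap, the bound for squared error $v\in(0,1)$ is $(2+o(1))(1+\sigma^2/v)J_0\log(J/J_0)$.
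\end{abstract}

\section{Introduction}
Prior knowledge about a feature vector usually enters a regression problem through a penalty. Qin and Goldfarb \cite{QG} study the problem
\begin{equation}\label{eq:pen}
\min_{x\in\R^m}\ \tfrac12\|Ax-b\|^2+\Omega(x),\qquad A\in\R^{n\times m},
\end{equation}
where $\Omega$ is a sum of $l_2$- or $l_\infty$-norms of overlapping groups of features. Their algorithms alternate between two steps. The $x$-step does linear algebra with the data. The $y$-step applies a proximal operator, which carries the penalty and does not involve the data. When memory permits, they factorize an $m\times m$ or $n\times n$ matrix for the $x$-step. Otherwise they use only products with $A^TA$, each of which costs one pass over the data.

This paper asks how much accuracy is lost by that division of labor when such a matrix cannot be stored. One can change the penalty, or replace the proximal operator by any denoiser \cite{VBW,MMB}. But an algorithm could also use data and structure together, for instance by searching the structured vectors for those that fit a block of observations. With unlimited memory, such a search can succeed with far fewer observations. We show that with few passes and subquadratic memory it gives no advantage to leading order, whatever the structure is.

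As in the first synthetic experiment of \cite{QG}, the design is Gaussian. Throughout the paper,
\begin{equation}\label{eq:model}
b=A\theta+\sigma w,\qquad \theta\in\Ball:=\{x\in\R^m:\|x\|\le1\},
\end{equation}
where $A$ and $w$ have independent standard normal entries and $\sigma>0$ is fixed and known. The signal $\theta$ is deterministic, and we write $\err(x)=\|x-\theta\|^2$.

\subsection{Related Work}
Approximate message passing (AMP) \cite{DMM} turns denoisers into a regression algorithm. Its state evolution \cite{Bol,BM} says that an iterate with error $u$ yields an observation of $\theta$ in white noise of variance $(\sigma^2+u)/n$. Donoho, Johnstone and Montanari \cite{DJM} used this to predict the phase transition of AMP from the minimax risk of its denoiser, for a range of structured models. Metzler et al.\ \cite{MMB} extended the approach to general denoisers and noted that an unrestricted decoder can do better on particular classes. Berthier et al.\ \cite{BMN} proved state evolution for non-separable Lipschitz denoisers when $n$ is proportional to $m$. For convex penalties the corresponding relation is established in \cite{ALMT,OH}. These results describe what particular algorithms achieve.

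The closest converse is that of Celentano, Montanari and Wu \cite{CMW}; see also \cite{MW}. They show that Bayes AMP is optimal among first-order methods with coordinatewise Lipschitz updates and a fixed number of iterations, for i.i.d.\ signal entries and $n$ proportional to $m$. AMP has also been compared with low-degree polynomials; see \cite{FJSW}. For sublinear sparsity, Gamarnik and Zadik \cite{GZ} and Reeves et al.\ \cite{RXZ} identified a gap between exhaustive search and known efficient methods. Evidence that the gap is inherent comes from the geometry of the loss \cite{GZ} and from low-degree bounds \cite{BEH}. Memory and communication lower bounds for specific estimation and detection problems appear in \cite{SD,BGM,SSV,DH,GHPS}. They give orders of growth, whereas our concern is the leading constant for an arbitrary signal class.

Our proof borrows two techniques. The first is the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}, used here without a gadget, as in \cite{MYZ}. The second is Gaussian conditioning \cite{Bol,BM}. Likelihood ratios were tracked query by query in \cite{SER}, and our alternating method is a relative of the orthogonalized iterations in \cite{BMN,MW}.

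\subsection{Our Contributions}
All results concern model \eqref{eq:model}, and the lower bounds concern $k$-pass, $S$-bit algorithms with $k^2\log(2k)(S+n)\le cn^2$. The computation done between reads is unrestricted.
\begin{itemize}
\item We convert any such algorithm into a denoiser. On every signal for which the algorithm reaches error $u$, even with exponentially small probability $e^{-cn}$, the denoiser reaches nearly the same error at nearly the noise variance $(\sigma^2+u)/n$ (Theorem~\ref{thm:main}).
\item We deduce that an alternating method with a fixed $x$-step matches any such algorithm signal by signal, up to a small loss in error and sample size (Theorem~\ref{thm:univ}).
\item We show that the minimax denoising formula is a lower bound on the sample size for every signal class, and that $O(m\log(mn))$ bits suffice to attain it (Theorem~\ref{thm:minimax}). We evaluate it for overlapping groups of bounded size and overlap, a case that includes ordinary sublinear sparsity (Corollary~\ref{cor:groups}).
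\end{itemize}

\section{A Denoising Framework for Memory-Limited Regression}
A \emph{$(k,S)$-algorithm} reads the rows of $(A,b)$ in order, $k$ times, and keeps a state of $S$ bits. Each new state is an arbitrary Borel function of the old state, the current row, the time, and a random seed independent of the data. The output $\hat x$ is a Borel function of the last state and the seed. In finite precision, the FISTA and conjugate gradient variants of \cite{QG} are of this form for any $\Omega$. Our resource condition is
\begin{equation}\label{eq:res}
k^2\log(2k)\,(S+n)\le c\,n^2 .
\end{equation}
For small $c$ it forces $n$ to be large.

A \emph{denoiser of precision $s$} is a randomized Borel map $\D:\R^m\to\Ball$ applied to $\theta+\xi/\sqrt s$, where $\xi\sim\Nor(0,I)$. We write $\err(\D)$ for its error. Adding noise lowers the precision of an observation, so a higher precision is never a disadvantage.

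\begin{thm}\label{thm:main}
For $\sigma>0$ and $\eta\in(0,1)$ there is $c=c(\sigma,\eta)>0$ with the following property. For all $m,n$, every $(k,S)$-algorithm satisfying \eqref{eq:res} and every $u\in[0,1]$, there is a denoiser $\D$ of precision $(1+\eta)n/(\sigma^2+u)$ such that, for every $\theta\in\Ball$,
\[
\Pp\big(\err(\hat x)\le u\big)\ge e^{-cn}\quad\Longrightarrow\quad
\Pp\big(\err(\D)\le u+\eta\big)\ge1-e^{-cn}.
\]
\end{thm}

In Section~\ref{sec:alt} we define an alternating method, ALT. Each iteration takes one product with $A^TA$ and makes one call to a denoiser.

\begin{thm}\label{thm:univ}
For $\sigma>0$ and $\eta\in(0,1)$ there are positive constants $c,C,K$ with the following property. Given a $(k,S)$-algorithm on $n$ rows satisfying \eqref{eq:res}, there are $K$ denoisers such that the output $x$ of ALT on $\lceil(1+\eta)n\rceil$ rows satisfies, for every $\theta\in\Ball$ and $v\in[0,1]$,
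\[
\Pp\big(\err(\hat x)\le v\big)\ge e^{-cn}\quad\Longrightarrow\quad
\Pp\big(\err(x)\le v+\eta\big)\ge1-C/n.
\]
\end{thm}

For a nonempty class $\K\subseteq\Ball$, let $M(s)=\inf_\D\sup_{\theta\in\K}\E\err(\D)$ be the minimax risk at precision $s$. Define
\begin{equation}\label{eq:nstar}
s_*(u)=\inf\{s>0:M(s)\le u\},\qquad n_*(v)=\sup_{u\ge v}\ (\sigma^2+u)\,s_*(u).
\end{equation}
Note that $s_*(u)=0$ for $u\ge1$.

\begin{thm}\label{thm:minimax}
For $\sigma>0$ and $\eta\in(0,1)$ there are positive constants $c,C$ such that the following hold for all $m$, all nonempty $\K\subseteq\Ball$ and all $v\in(0,1]$.
\begin{enumerate}
\item[(a)] If a $(k,S)$-algorithm satisfying \eqref{eq:res} has $\Pp(\err(\hat x)\le v)\ge e^{-cn}$ for every $\theta\in\K$, then $n\ge(1-\eta)\,n_*(v+\eta)$.
\item[(b)] If $n\ge(1+\eta)\,n_*(v)$, then some algorithm with at most $C$ passes and $Cm\log(2mn)$ bits has $\Pp(\err(\hat x)\le v+\eta)\ge1-C/n$ for every $\theta\in\K$.
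\end{enumerate}
\end{thm}

The algorithm in (b) itself satisfies \eqref{eq:res} for large $n$ when $m\log(mn)=o(n^2)$. In that range the two bounds match.

\begin{rem}
Averaging Theorem~\ref{thm:main} over any prior on $\Ball$ gives $\Pp(\err(\hat x)\le u)\le\Pp(\err(\D)\le u+\eta)+e^{-cn}$. The entries of $\theta$ may be dependent in any way. The theorems also cover rows drawn from $\Nor(0,\Sigma)$ with known $\Sigma\succ0$: apply them to $\Sigma^{1/2}\theta$, so that norms and errors are measured in the $\Sigma$-norm.
\end{rem}

\section{From a Streaming Algorithm to a Denoiser}\label{sec:red}
The denoiser will run the given algorithm on artificial data. An advisor who knows $\theta$ steers this simulation. The advice is short enough to be guessed, and the resulting small probability of success is then amplified.

Fix $\eps,\beta\in(0,1)$ and $u\in[0,1]$, and put
\[
N=\lceil 2/(\beta\sigma^2)\rceil,\qquad \kappa=\beta n/(kN).
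\]
Cut the rows into $N$ consecutive blocks of sizes $n_j\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$. The algorithm makes $kN$ \emph{visits} to blocks, and we call its state at the end of a visit the \emph{message} of that block. Until the end of the section we fix the seed; all constructions are Borel in it.

Let $\Net\subset\Ball$ be a finite $e^{-2n}$-net containing $0$. Its size will not enter any bound. A subspace is \emph{admissible} if it is spanned by points of $\Net$. For now we assume $\theta\in\Net$. We write $P_W$ and $P_W^\perp$ for the projections onto $W$ and $W^\perp$, and set
\[
\tau(W)^2=\sigma^2+\|P_W^\perp\theta\|^2 .
\]
In this section and in Appendices~\ref{app:part}--\ref{app:time}, $C$ denotes constants that depend only on $\sigma$.

\subsection{Partial views of a block}\label{sec:views}
Consider one block $X=(A,b)$. Let $Q$ be the law under which all entries of $X$ are independent standard normal. The true law $P_\theta$ has density
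\begin{equation}\label{eq:dens}
\frac{dP_\theta}{dQ}=\sigma^{-n_j}\exp\Big(\frac{\|b\|^2}2-\frac{\|A\theta-b\|^2}{2\sigma^2}\Big).
\end{equation}
For a subspace $W\subseteq\R^m$ let $U=U(W)=\spn(b)+AW$. The \emph{$W$-view} of $X$ is $(b,P_UA)$. It determines $AP_W$ and $U$, and also the view for any subspace of $W$. The conditional law under $Q$ given the $W$-view is
\[
Q_W(X,\cdot)=\text{law of }\big(P_UA+P_U^\perp\,\Xi\,P_W^\perp,\ b\big),
\]
where $\Xi$ is a standard Gaussian matrix. This kernel depends only on the $W$-view and preserves it.

Suppose $V=W\oplus\spn(e)$, where $e\perp W$ is a unit vector and $\dim W+1<n_j$. The $V$-view adds to the $W$-view exactly the two vectors
\begin{equation}\label{eq:step}
r=P_U^\perp Ae,\qquad y=P_V^\perp A^Tr/\|r\|,
\end{equation}
because $P_{U(V)}A=P_UA+re^T+ry^T/\|r\|$. Under $Q_W$ they are independent, with laws $\Nor(0,P_U^\perp)$ and $\Nor(0,P_V^\perp)$. In the same way the $\{0\}$-view consists of $r=b$ and $y=A^Tb/\|b\|$, which are independent and standard normal under $Q$.

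Conditioning on messages destroys these laws. The next lemma restores them, up to a bounded density, by enlarging the view.

\begin{lem}\label{lem:part}
Let $B$ be a Borel set of blocks and let $V$ be admissible. Up to a $Q$-null set, $B$ is partitioned into Borel pieces $B_{t,W}$, labelled by integers $t\ge1$ and admissible $W\supseteq V$, such that:
\begin{enumerate}
\item[(a)] $Q_W(X,B_{t,W})>e^{\kappa\dim W-t}$ for $X\in B_{t,W}$. In particular, $\dim W<t/\kappa$ for a nonempty piece.
\item[(b)] $Q_{W'}(X,B_{t,W})\le e^{\kappa+1}Q_W(X,B_{t,W})$ for all $X$ and all $W'=W+\spn(x)$ with $x\in\Net$.
\item[(c)] $Q_V(X,B_{>t})\le e^{\kappa\dim V-t}$ for all $X$ and $t\ge1$, where $B_{>t}=B\setminus\bigcup_{t'\le t,\,W}B_{t',W}$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:part}.
\end{proof}

\subsection{The augmented run}
Algorithm~\ref{alg:aug} runs the given algorithm and records some further information, which does not affect the messages. Block $j$ keeps a subspace $W^j$, an approximation $z^j$ of $P_{W^j}\theta$, and the set $B^j$ of data consistent with its announcements. A center $\mu$ is passed from each block to the next. Nets, signs and ties are fixed by rules that do not depend on $\theta$.

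\begin{algorithm}[ht]
\caption{Augmented run}\label{alg:aug}
\begin{algorithmic}[1]
\STATE Set $\mu=0$. For every $j$ set $W^j=\{0\}$, $z^j=0$, and let $B^j$ be the whole space.
\FOR{each of the $kN$ visits, to block $j$ say}
\STATE $V\gets W^j+\spn(\mu)$.
\STATE The advisor says whether $\|P_V^\perp\theta\|^2\le u$. If so, it names the point nearest to $P_V\theta$ in an $\eps$-net of $\Ball\cap V$, and the run returns that point.\label{ln:stop}
\STATE The advisor names the scalars in \eqref{eq:scal}.
\STATE The block announces its message. Restrict $B^j$ to the data giving this message.\label{ln:msg}
\STATE Partition $B^j$ over $V$ by Lemma~\ref{lem:part}. The block announces its label $(t,W)$, and $B^j$ becomes that piece. Abort if $\dim W>H$.\label{ln:lab}
\STATE The advisor names the point $z$ nearest to $(P_W-P_{W^j})\theta$ in a $\frac1{2kN}$-net of $\Ball\cap W\cap(W^j)^\perp$.
\STATE $W^j\gets W$, $z^j\gets z^j+z$. Project $z^j$ onto $\Ball$ and let $\mu$ be the nearest point of $\Net$.
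\ENDFOR
\RETURN the projection of $\hat x$ onto $\Ball$.
\end{algorithmic}
\end{algorithm}

For a given block, let $V_i$ and $W_i$ be the values of $V$ and $W$ at its $i$-th visit, and put $V_0=W_0=\{0\}$. \emph{Step $i$} is the passage from the $W_{i-1}$-view to the $V_i$-view, with vectors $e_i,r_i,y_i$ as in \eqref{eq:step}. It is omitted if $V_i=W_{i-1}$. \emph{Step $0$} produces the $\{0\}$-view and belongs to the first visit. Define
\begin{equation}\label{eq:exact}
\Delta_0=-1,\quad q_0^*=\frac1{\tau(V_0)^2};\qquad
\Delta_i=e_i^T\theta,\quad q_i^*=\frac{\tau(W_{i-1})^2}{\tau(V_i)^2}=1+\frac{\Delta_i^2}{\tau(V_i)^2}\quad(i\ge1).
\end{equation}
For each step the advisor names $\gamma_i,q_i\in n^{-1}\mathbb Z$ with
\begin{equation}\label{eq:scal}
\big|\gamma_i-\Delta_i/\tau(V_i)^2\big|\le1/n,\qquad q_i^*-2/n\le q_i\le q_i^*-1/n .
\end{equation}
Each lies in a fixed set of at most $Cn$ values, and $q_i\ge1/C$.

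The \emph{record} $\omega$ of a run is the list of all advice, messages and labels. There are countably many records. The advice is a function of $\theta$ and the earlier part of the record. Hence the data that produce a given record, or a given initial part of one, form a product set $\prod_jB^j$.

\begin{lem}\label{lem:dim}
There is $C_1=C_1(\sigma)\ge1$ such that, with $H=k(S+C_1n)/\kappa$ and $c$ small enough, the augmented run aborts with probability at most $2e^{-n}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

We use this value of $H$ and put $R=N(H+k\log n)\log(6kN/\eps)$. Condition \eqref{eq:res} gives $H\log(2k)\le C_1Ncn/\beta$ and, for small $c$, $k\le\sqrt n$. Therefore
\begin{equation}\label{eq:small}
R/n\to0\quad\text{as }c\to0,\text{ for fixed }\sigma,\eps,\beta.
\end{equation}
From now on $c$ is small in terms of $\sigma,\eps,\beta$. In particular $H+2<n_j$.

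\subsection{The simulated run}
Let $Y(s)$, $s\ge0$, be a standard Brownian motion in $\R^m$ with drift $\theta$. The \emph{simulated run} is Algorithm~\ref{alg:aug} with Lines~\ref{ln:msg}--\ref{ln:lab} carried out by Algorithm~\ref{alg:sim}. It uses no real data, and it depends on $\theta$ only through $Y$ and the advice.

\begin{algorithm}[ht]
\caption{Simulated $i$-th visit to block $j$}\label{alg:sim}
\begin{algorithmic}[1]
\STATE The block holds an artificial $W_{i-1}$-view. If $i=1$, first create it by performing step $0$ as in the next two lines, with $P_U^\perp=I$.
\STATE Draw $r_i\sim\Nor(0,P_U^\perp/q_i)$, where $U=U(W_{i-1})$, and put $a_i=-\gamma_i\|r_i\|$.
\STATE Read the next unused increment $\delta Y$ of $Y$, of duration $a_i^2$, and put $y_i=P_{V_i}^\perp\delta Y/a_i$. If $a_i=0$, draw $y_i\sim\Nor(0,P_{V_i}^\perp)$. This completes a $V_i$-view.
\STATE Draw $X$ from $Q_{V_i}$ at this view, conditioned on $B^j$. Abort if $B^j$ has probability zero.
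\STATE Perform Lines~\ref{ln:msg}--\ref{ln:lab} of Algorithm~\ref{alg:aug} on $X$, and keep only the $W_i$-view of $X$.
\end{algorithmic}
\end{algorithm}

The next lemma is the central estimate. A block can move its subspace toward $\theta$ in two ways. Progress received from other blocks, from $W_{i-1}$ to $V_i$, is paid for with increments of $Y$. Progress that it makes itself, from $V_i$ to $W_i$, is paid for in probability. The latter charge falls on only about $n/N$ rows at a time, so its total is small.

\begin{lem}\label{lem:dom}
Let $P(\omega)$ and $\tilde P(\omega)$ be the probabilities of a record in the augmented and simulated runs. If $\omega$ does not abort, then $P(\omega)\le e^{2\beta n+CR}\tilde P(\omega)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:dom}.
\end{proof}

\begin{lem}\label{lem:time}
The simulated run reads $Y$ beyond time $(1+\eps)n/(\sigma^2+u)$ with probability at most $e^{-c_0n}$, where $c_0=\eps^2\sigma^2/(64(1+\sigma^2))$.
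\end{lem}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\subsection{Removing the advice}
\begin{lem}\label{lem:amp}
For $\eps\in(0,1)$ there are $\beta_0,s_0>0$ such that, for every denoiser $\D$ of precision $s\ge s_0$, some denoiser $\D'$ of precision $(1+\eps)s$ satisfies, for all $\theta\in\Ball$ and $u\ge0$,
\[
\Pp(\err(\D)\le u)\ge e^{-\beta_0s}\quad\Longrightarrow\quad\Pp(\err(\D')>u+\eps)\le e^{-\beta_0s}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps=\eta/4$ and $s=(1+\eps)n/(\sigma^2+u)$. Choose $\beta$ with $7\beta\le\min\{c_0,\beta_0/(1+\sigma^2)\}$. Then choose $c\le\beta$ so small that the terms $CR$ below are at most $\beta n$, as \eqref{eq:small} allows.

Define a denoiser $\D_0$ of precision $s$ as follows. It multiplies its input by $s$ to obtain $Y(s)$ and fills in $Y$ on $[0,s]$ with a Brownian bridge, which does not require $\theta$. It then draws a seed and performs the simulated run, guessing each item of advice uniformly from its range. It returns $0$ if the run aborts or needs $Y$ beyond time $s$.

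The unit ball in dimension $d$ has a $\delta$-net of size at most $(3/\delta)^d$. Along a record that does not abort, the product of the sizes of the ranges is therefore at most
\[
\big(2(Cn)^4\big)^{kN}(6kN)^{NH}(3/\eps)^{H+1}\le e^{CR}.
\]
A point returned in Line~\ref{ln:stop} has error at most $u+\eps$. So the augmented run returns a point of error at most $u+\eps$ whenever it does not abort and $\err(\hat x)\le u+\eps$. For $\theta\in\Net$, Lemmas~\ref{lem:dim}--\ref{lem:time} now give
\[
\Pp(\err(\D_0)\le u+\eps)\ge e^{-\beta n}\Big[e^{-3\beta n}\big(\Pp(\err(\hat x)\le u+\eps)-2e^{-n}\big)-e^{-c_0n}\Big].
\]
This holds for each seed, and hence after averaging over the seed.

Moving a general $\theta\in\Ball$ to its nearest point of $\Net$ changes the laws of the data and of $Y(s)$ by at most $e^{-n}$ in total variation. It changes the errors in question by less than $\eps$. Thus $\Pp(\err(\hat x)\le u)\ge e^{-cn}$ implies $\Pp(\err(\D_0)\le u+2\eps)\ge e^{-7\beta n}\ge e^{-\beta_0s}$. Lemma~\ref{lem:amp} gives a denoiser of precision $(1+\eps)s\le(1+\eta)n/(\sigma^2+u)$ whose error exceeds $u+3\eps$ with probability at most $e^{-\beta_0s}\le e^{-cn}$.
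\end{proof}

\section{From Denoisers to an Alternating Method}\label{sec:alt}
The denoisers of Section~\ref{sec:red} need not be Lipschitz, and $m/n$ need not be bounded, so the state evolution theorem of \cite{BMN} does not apply to them. We use the steps \eqref{eq:step} directly.

Fix $\eps\in(0,1)$ and denoisers $\D_0,\dots,\D_{K-1}$ of precisions $s_i\ge1$. Set aside $K+1$ batches of $\lfloor\eps n/(2K+2)\rfloor$ rows each. In Algorithm~\ref{alg:alt}, $(A,b)$ denotes the remaining rows, treated as one block, and $\xi_i,\xi_i'$ are independent standard Gaussian vectors.

\begin{algorithm}[ht]
\caption{ALT}\label{alg:alt}
\begin{algorithmic}[1]
\STATE Set $W_0=\{0\}$, $x^0=0$, $\hat\Delta_0=-1$. Let $\hat\nu$ be the mean squared response in batch $0$.
\FOR{$i=0,\dots,K-1$}
\STATE ($x$-step) Compute $r_i,y_i$ by \eqref{eq:step} with $W=W_{i-1}$ and $V=W_i$. For $i=0$, use $r_0=b$ and $y_0=A^Tb/\|b\|$.
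\STATE $\hat a_i\gets-\|r_i\|\hat\Delta_i/\max\{\sigma^2,\hat\nu-\|x^i\|^2\}$.
\STATE $a_i\gets\operatorname{sign}(\hat a_i)\lfloor\hat a_i^2+\upsilon_i\rfloor^{1/2}$, with $\upsilon_i$ uniform on $[0,1]$.
\STATE $\tilde y_i\gets y_i+a_ix^i+P_{W_i}\xi_i$,\quad $h_i\gets\sum_{l\le i}a_l\tilde y_l$,\quad $T_i\gets\sum_{l\le i}a_l^2$.
\STATE ($y$-step) If $T_i\ge s_i+1$, let $\mu_{i+1}=\D_i\big(h_i/T_i+(1/s_i-1/T_i)^{1/2}\xi_i'\big)$. Otherwise let $\mu_{i+1}=0$. Round $\mu_{i+1}$ to the grid $(mn)^{-1}\mathbb Z^m$.
\STATE $W_{i+1}\gets W_i+\spn(\mu_{i+1})$. Let $e_{i+1}\perp W_i$ be the new unit direction. If there is none, put $e_{i+1}=0$ and take $r_{i+1},y_{i+1},a_{i+1}$ to be zero.
\STATE Let $\hat\Delta_{i+1}$ be the mean of $b_l\,(A_le_{i+1})$ over the rows $(A_l,b_l)$ of batch $i+1$, clipped to $[-1,1]$. Set $x^{i+1}\gets x^i+\hat\Delta_{i+1}e_{i+1}$.
\ENDFOR
\RETURN $x^K$.
\end{algorithmic}
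\end{algorithm}

\begin{thm}\label{thm:alt}
For $\sigma,c>0$, $\eps\in(0,1)$ and $K$ there is $C$ with the following property. Let $\theta\in\Ball$, $I\le K$, $u_0=1$ and $u_1,\dots,u_I\in[0,1]$. Suppose that for all $i<I$,
\[
s_i\le(1-\eps)n/(\sigma^2+u_i),\qquad\Pp(\err(\D_i)>u_{i+1})\le e^{-cn}.
\]
Then $\err(x^K)\le u_I+\eps$ with probability at least $1-C/n$. ALT can be implemented with $K+1$ passes and $Cm\log(2mn)$ bits, with the same guarantee.
\end{thm}
\begin{proof}
See Appendix~\ref{app:alt}.
\end{proof}

For the next two proofs, choose $\eps\le\eta/4$ with
\begin{equation}\label{eq:slack}
(1+\eps)(1+3\eps/\sigma^2)<(1-\eps)(1+\eta),
\end{equation}
and put $u_i=1-i\eps$. We may assume that $n$ is large, by decreasing $c$ and increasing $C$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $K$ be the first index with $u_K<2\eps$. For $i<K$ let $\D_i$ be the denoiser of Theorem~\ref{thm:main} with tolerance $\eps$ and level $u_i-2\eps$. By \eqref{eq:slack}, its precision is at most $(1-\eps)(1+\eta)n/(\sigma^2+u_i)$. Given $\theta$ and $v$, let $I$ be the first index with $u_I-2\eps<v$. For $i<I$, the error of $\D_i$ exceeds $u_{i+1}$ with exponentially small probability. Theorem~\ref{thm:alt} gives error at most $u_I+\eps<v+3\eps$.
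\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Let $u\in[v+\eta,1]$. Theorem~\ref{thm:main}, with tolerance $\eps$ and level $u-2\eps$, gives a denoiser whose error exceeds $u-\eps$ with exponentially small probability on $\K$. Errors are at most $4$, so its risk is at most $u$. Hence $(\sigma^2+u)s_*(u)\le(1+\eps)(1+2\eps/\sigma^2)n\le n/(1-\eta)$.

(b) Let $K$ be the first index with $u_K-3\eps<v$. For $i<K$, \eqref{eq:slack} shows that
\[
s_i':=\frac{(1-\eps)n}{(1+\eps)(\sigma^2+u_i)}>s_*(u_i-3\eps).
\]
So some denoiser of precision $s_i'$ has risk at most $u_i-5\eps/2$ on $\K$. By Markov's inequality its error is at most $u_i-2\eps$ with probability at least $\eps/2$. Lemma~\ref{lem:amp} turns it into a denoiser that meets the hypotheses of Theorem~\ref{thm:alt}. With $I=K$ we obtain error at most $v+4\eps$.
\end{proof}

\section{Overlapping Group Sparsity}
Let $\mathcal S$ be a family of $J$ nonempty groups that covers the $m$ features. Assume that each group has at most $\Gamma$ features and meets at most $\Gamma$ groups, itself included. The chains of groups, sliding windows and $3\times3$ patches used in \cite{QG} are examples, and $\Gamma=1$ is ordinary sparsity. Let $\K$ be the set of vectors in $\Ball$ whose support lies in a union of $J_0\ge1$ groups.

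\begin{cor}\label{cor:groups}
Fix $\sigma>0$, $\Gamma$ and $v,\eta\in(0,1)$, and let $\Lambda=\log(J/J_0)\to\infty$. Then
\[
n_*(v)=(2+o(1))(1+\sigma^2/v)J_0\Lambda .
\]
Moreover, there is $c>0$ such that the following hold for large $\Lambda$.
\begin{enumerate}
\item[(a)] If $n\le(2-\eta)(1+\sigma^2/v)J_0\Lambda$, then every algorithm satisfying \eqref{eq:res} has $\Pp(\err(\hat x)\le v)<e^{-cn}$ for some $\theta\in\K$.
\item[(b)] If $n\ge(2+\eta)(1+\sigma^2/v)J_0\Lambda$, then $O(1)$ passes and $O(m\log(mn))$ bits suffice for error at most $v$ with probability tending to one, uniformly on $\K$.
\item[(c)] If $v>2e\sigma^2$ and $n\ge3J_0\Lambda/\log\big(v/(2e\sigma^2)\big)$, then an estimator computed from $A^TA$ and $A^Tb$ has error at most $v$ with probability tending to one, uniformly on $\K$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:groups}.
\end{proof}

\subsection{Comments on Results}
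The ratio between the sample sizes in (a) and (c) grows without bound as $\sigma\to0$. Storing the Gram matrix therefore changes what can be estimated, and not only the cost of solving \eqref{eq:pen}. For $\Gamma=1$, part (a) shows that the familiar sample size $2J_0\log(m/J_0)$ of the Lasso cannot be improved to leading order under \eqref{eq:res}.

The exponent of $n$ in \eqref{eq:res} cannot be raised. Take $J_0=\lfloor J/\log J\rfloor$, a small $\sigma$, and $n$ between the bounds in (c) and (a). One pass with $O(nm\log m)=n^{2+o(1)}$ bits stores the data accurately enough for the estimator in (c).

We do not claim that the dependence on $k$ in \eqref{eq:res} is optimal. When $m$ is of order $n^2$ or larger, the lower bounds still hold, but ALT no longer satisfies \eqref{eq:res}. The assumption $\sigma>0$ is necessary, because one noiseless row determines a member of any finite class almost surely.

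\section{Conclusion}
For noisy regression with Gaussian design, an algorithm limited by \eqref{eq:res} can exploit the structure of a signal only as far as a denoiser can. A fixed linear-algebra step alternating with suitable denoisers therefore matches every such algorithm, up to a small loss in error and sample size. When $m\log(mn)=o(n^2)$, the number of observations that such algorithms need for a structure is given by \eqref{eq:nstar}, which does not involve the design matrix.

\appendix
\section{Proof of Lemma~\ref{lem:part}}\label{app:part}
Start with $E=B$. For $t=1,2,\dots$, and for each of the finitely many admissible $W\supseteq V$ in a fixed order, define
\[
B_{t,W}=\{X\in E:Q_W(X,E)>e^{\kappa\dim W-t}\}
\]
and remove this set from $E$. The inequality depends on $X$ only through its $W$-view. Hence $Q_W(X,B_{t,W})=Q_W(X,E)$ for $X\in B_{t,W}$, which proves (a).

If $t\ge2$, a point $X\in B_{t,W}$ survived the test $(t-1,W')$ at a time when $E\supseteq B_{t,W}$. Therefore
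\[
Q_{W'}(X,B_{t,W})\le e^{\kappa(\dim W+1)-t+1}.
\]
For $t=1$ this bound is trivial. Together with (a), it gives (b) for $X\in B_{t,W}$. For any other $X$, either the left side of (b) is zero, or some point of $B_{t,W}$ has the same $W'$-view as $X$. That point also has the same $W$-view, so (b) holds at $X$.

The same argument with the test $(t,V)$ proves (c). Letting $t\to\infty$ in (c) shows that the points never removed form a $Q$-null set. \qed

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
First perform the augmented run on data drawn from $Q$, with the advisor still using $\theta$. Condition on the record before the $i$-th message of some block. Let $B$ be the current set of that block and $(t_{i-1},W_{i-1})$ its last label, with $t_0=0$. By the product structure, the block has law $Q(\cdot\mid B)$.

Let $F\subseteq B$ be the set on which $t_i>t$. Sum Lemma~\ref{lem:part}(c) over the $2^S$ messages and average given the $W_{i-1}$-view. This gives, almost everywhere,
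\[
Q_{W_{i-1}}(X,F)\le2^Se^{\kappa(\dim W_{i-1}+1)-t}.
\]
If the left side is positive, some point of $B$ has the same view as $X$. Then $Q_{W_{i-1}}(X,B)\ge e^{\kappa\dim W_{i-1}-t_{i-1}}$, by Lemma~\ref{lem:part}(a), or trivially if $i=1$. Integrating, we get $Q(F\mid B)\le2^Se^{\kappa+t_{i-1}-t}$.

Take $C_1$ to be an integer and recall that $\kappa\le n$. Outside an event of $Q$-probability at most $kNe^{-(C_1-1)n}$, every visit has $t_i\le t_{i-1}+S+C_1n$. Then $\dim W_i<t_i/\kappa\le H$ throughout. By \eqref{eq:dens} and a $\chi^2$ tail bound for $\|b\|^2$, the density of the full data with respect to $Q$ is at most $e^{Cn}$ outside an event of true probability $e^{-n}$. A large enough $C_1$ gives the claim. \qed

\section{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
Fix a record $\omega$ that does not abort and has $P(\omega)>0$. All subspaces, scalars and sets are now deterministic. The probability $P(\omega)$ is a product over blocks. So is $\tilde P(\omega)$, because each step uses fresh randomness and a fresh increment of $Y$. A block with no completed visit contributes $1$ to both products. Consider a block with $I\ge1$ completed visits, and let $B_i$ be its set after visit $i$. Omitted steps are left out of the sums and products over steps.

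\paragraph{The simulated factor.}
Put $p_0=n_j$ and $p_i=n_j-\dim W_{i-1}-1$, and let $a_i=-\gamma_i\|r_i\|$. The law of $(r_i,y_i)$ in Algorithm~\ref{alg:sim} has density
\[
L_i=q_i^{p_i/2}\exp\Big(-\frac{q_i-1}2\|r_i\|^2+a_iy_i^T\theta-\frac{a_i^2}2\|P_{V_i}^\perp\theta\|^2\Big)
\]
with respect to its conditional law under $Q$. This is a function of the $V_i$-view.

Feed the block the other items of $\omega$. Let $f_i$ be the $Q$-density of the artificial $X$ drawn at visit $i$, restricted to the event that the first $i$ messages and labels of the block agree with $\omega$. Then $f_1=L_0L_1\mathbf1_{B_1}$ and
\[
f_{i+1}=\E_Q[f_i\mid W_i\text{-view}]\;L_{i+1}\;\frac{\mathbf1_{B_{i+1}}}{Q_{V_{i+1}}(\cdot,B_i)} .
\]
The denominator is positive almost everywhere on $B_i$, and by Lemma~\ref{lem:part}(b) it is at most $e^{\kappa+1}Q_{W_i}(\cdot,B_i)$. Since $L_0\cdots L_i$ is a function of the $W_i$-view, induction gives $f_i\ge e^{-(i-1)(\kappa+1)}L_0\cdots L_i\mathbf1_{B_i}$. The factor $\tilde P_j$ of this block in $\tilde P(\omega)$ therefore satisfies
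\begin{equation}\label{eq:simf}
\tilde P_j\ge e^{-(I-1)(\kappa+1)}\int_{B_I}L_0\cdots L_I\,dQ .
\end{equation}

\paragraph{The real factor.}
The factor of the block in $P(\omega)$ is $P_\theta(B_I)$. Let $U=U(W_I)$. The vectors $r_i/\|r_i\|$ are orthonormal and lie in $U$. For $i\ge1$, $r_i$ is orthogonal to $b$ and to $AW_{i-1}$. Hence, for all $i\ge0$,
\[
\zeta_i:=r_i^T(A\theta-b)/\|r_i\|=\Delta_i\|r_i\|+y_i^T\theta,
\qquad
\|A\theta-b\|^2\ge\sum_{i=0}^I\zeta_i^2+\|P_U^\perp A\theta\|^2 .
\]
We use $-\zeta_i^2/(2\sigma^2)\le a_i\zeta_i+\sigma^2a_i^2/2$. With $\tau=\tau(V_i)$, the right side equals
\[
a_iy_i^T\theta-\frac{a_i^2}2\|P_{V_i}^\perp\theta\|^2
-\frac{\|r_i\|^2}2\Big[\frac{\Delta_i^2}{\tau^2}-\tau^2\Big(\gamma_i-\frac{\Delta_i}{\tau^2}\Big)^2\Big].
\]
By \eqref{eq:exact} and \eqref{eq:scal}, for $n\ge1+\sigma^2$ the bracket is at least $q_0$ when $i=0$, and at least $q_i-1$ otherwise. Thus \eqref{eq:dens} gives
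\[
\frac{dP_\theta}{dQ}\le\sigma^{-n_j}\,\Phi\prod_{i=0}^Iq_i^{-p_i/2}L_i,
\qquad\Phi=\exp\Big(-\frac{\|P_U^\perp A\theta\|^2}{2\sigma^2}\Big).
\]
The function $\Phi$ is determined by the view for $W'=W_I+\spn(\theta)$, and $\theta\in\Net$. Conditioning first on that view and applying Lemma~\ref{lem:part}(b), we obtain
\[
\E_Q[\Phi\mathbf1_{B_I}\mid W_I\text{-view}]\le e^{\kappa+1}Q_{W_I}(\cdot,B_I)\,\E_Q[\Phi\mid W_I\text{-view}].
\]
Under $Q_{W_I}$, the quantity $\|P_U^\perp A\theta\|^2$ has the law of $\|P_{W_I}^\perp\theta\|^2\chi^2_p$ with $p=n_j-\dim W_I-1$. The last expectation is therefore $(\sigma/\tau(W_I))^p$. Combining this with \eqref{eq:simf},
\[
P_\theta(B_I)\le e^{I(\kappa+1)}\sigma^{-n_j}\Big(\frac{\sigma}{\tau(W_I)}\Big)^p\prod_{i=0}^Iq_i^{-p_i/2}\ \tilde P_j .
\]
Replacing each $q_i$ by $q_i^*$ costs a factor of at most $e^{C(I+1)}$. Replacing $p$ and all the $p_i$ by $n_j$ costs at most $(\tau(V_0)/\sigma)^{2(H+1)}$, because $\prod_{i\ge1}\tau(W_{i-1})/\tau(V_i)\le\tau(V_0)/\sigma$. What remains telescopes:
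\begin{equation}\label{eq:block}
P_\theta(B_I)\le e^{I\kappa+C(I+H)}\prod_{i=1}^I\Big(\frac{\tau(V_i)}{\tau(W_i)}\Big)^{n_j}\tilde P_j .
\end{equation}

\paragraph{Summing over visits.}
Consider any completed visit, with subspaces $V\subseteq W$, incoming center $\mu\in V$ and outgoing center $\mu'$. The rounding errors in $z^j$ are mutually orthogonal and lie in $W$, so
\[
\err(\mu')\le\|P_W^\perp\theta\|^2+\frac{k}{(2kN)^2}+4e^{-2n}\le\|P_W^\perp\theta\|^2+\frac1{kN}.
\]
Consequently $\tau(V)^2-\tau(W)^2\le\err(\mu)-\err(\mu')+1/(kN)$. The sum of these differences over all visits to all blocks is at most $\|\theta\|^2+1\le2$. Since $n_j\le2n/N$ and $\log(\tau(V)/\tau(W))\le(\tau(V)^2-\tau(W)^2)/(2\sigma^2)$, the products in \eqref{eq:block} contribute at most $e^{2n/(N\sigma^2)}\le e^{\beta n}$ in total. The other factors contribute at most $e^{kN\kappa+CR}=e^{\beta n+CR}$. \qed

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}
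Given the past, step $i$ of a block reads an increment of duration $a_i^2\sim w_i\chi^2_{p_i}$, where $w_i=\gamma_i^2/q_i$ and $p_i\le n_j$. By \eqref{eq:exact} and \eqref{eq:scal},
\[
w_0\le\frac1{\tau(V_0)^2}+\frac Cn,\qquad
w_i\le\frac1{\tau(V_i)^2}-\frac1{\tau(W_{i-1})^2}+\frac Cn\quad(i\ge1).
\]
We have $\tau(W_{i-1})\le\tau(V_{i-1})$, and Line~\ref{ln:stop} ensures $\tau(V_i)^2>\sigma^2+u$ at every step performed. Put $\bar s=n/(\sigma^2+u)$. On every run, $\sum p_iw_i\le\bar s+Ck$, where the sum is over all steps of all blocks. Also $w_i\le2/\sigma^2$.

Let $\lambda=\eps\sigma^2/16$. Then $\E\exp(\lambda w_i\chi^2_{p_i})=(1-2\lambda w_i)^{-p_i/2}\le\exp((1+\eps/2)\lambda p_iw_i)$. So $\exp\big(\lambda\sum(a_i^2-(1+\eps/2)p_iw_i)\big)$ is a supermartingale along the steps. Markov's inequality and $k\le\sqrt n$ give
\[
\Pp\Big(\sum a_i^2>(1+\eps)\bar s\Big)\le\exp\big(-\lambda(\eps\bar s/2-Ck)\big)\le e^{-\lambda\eps\bar s/4}\le e^{-c_0n}. \tag*{\qed}
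\]

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
We use Borell's reverse hypercontractive inequality \cite{Bor}. For standard Gaussian vectors $\xi,\xi'$ with correlation $\rho\in(0,1)$ and nonnegative $f,g$, it states that $\E f(\xi)g(\xi')\ge\|f\|_{1-\rho}\|g\|_{1-\rho}$. If $f,g\le1$, the right side is at least $(\E f\cdot\E g)^{1/(1-\rho)}$.

By adding and subtracting Gaussian noise, split the input into independent observations $Z_1,Z_2$ of precisions $(1+\eps/2)s$ and $\eps s/2$. Put
\[
\rho=(1+\eps/2)^{-1/2},\qquad \pi=e^{-3\beta_0s/(1-\rho)},\qquad L=\lceil s/\pi\rceil .
\]
Add noise to $Z_1$ to form $L$ conditionally independent observations of precision $s$. Apply $\D$ to each of them, obtaining $x_1,\dots,x_L$. The denoiser $\D'$ returns the $x_l$ nearest to $Z_2$.

Let $F$ be the event that $\Pp(\err(x_1)\le u\mid Z_1)\le\pi$. The inequality above gives $\pi\ge(\Pp(F)e^{-\beta_0s})^{1/(1-\rho)}$, so $\Pp(F)\le e^{-2\beta_0s}$. Outside $F$, the list contains a point of error at most $u$ except with probability $e^{-s}$. In that case, writing $Z_2=\theta+\xi/\sqrt{\eps s/2}$,
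\[
\err(\D')\le u+4\max_l|\xi^Tx_l|/\sqrt{\eps s/2}.
\]
The list is independent of $\xi$ and lies in $\Ball$, so the last term exceeds $\eps$ with probability at most $2Le^{-\eps^3s/64}$. For small $\beta_0$ and large $s_0$, the three probabilities sum to at most $e^{-\beta_0s}$. \qed

\section{Proof of Theorem~\ref{thm:alt}}\label{app:alt}
Here $C$ may depend on $\sigma,c,\eps,K$, and we may assume that $n$ is large. We use \eqref{eq:exact} with $V_i=W_i$, and write $d_i=P_{W_i}^\perp\theta$ and $\tau_i=\tau(W_i)$. Steps with $e_i=0$ contribute nothing and are ignored.

\paragraph{Conditional laws.}
By \eqref{eq:dens}, given the $W_i$-view, the rows of $P_U^\perp A$ in an orthonormal basis of $U^\perp$ are independent with law $\Nor(0,P_{W_i}^\perp-d_id_i^T/\tau_i^2)$. This remains true by induction when each direction is chosen from the previous view and independent randomness, as it is in ALT. Gaussian conditioning shows that, given the past, $\|r_i\|^2\sim\chi^2_{p_i}/q_i^*$ with $(1-\eps/2)n-K\le p_i\le n$. Given also $r_i$,
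\[
y_i\sim\Nor\big(a_i^*d_i,\ P_{W_i}^\perp-d_id_i^T/\tau_i^2\big),\qquad a_i^*=-\|r_i\|\Delta_i/\tau_i^2 .
\]
Each batch is used once. Hence $\hat\nu-\tau_0^2$, $\hat\Delta_i-\Delta_i$ and $\|x^i-P_{W_i}\theta\|$ have $L^4$-norm at most $C/\sqrt n$. It follows that
\begin{equation}\label{eq:mom}
\E(a_i-a_i^*)^2\le C,\qquad\E\,a_i^2\|x^i-P_{W_i}\theta\|^2\le C .
\end{equation}
Moreover $(a_l^*)^2$ is a $\chi^2_{p_l}$ variable times $\tau_l^{-2}-\tau_{l-1}^{-2}$, where $\tau_{-1}^{-2}=0$. By \eqref{eq:mom} and Chebyshev's inequality, with probability at least $1-C/n$,
\begin{equation}\label{eq:T}
(1-3\eps/4)\,n/\tau_i^2\le T_i\le n^2\qquad\text{for all }i<K.
\end{equation}

\paragraph{Comparison with an ideal run.}
Consider the process formed by the batch estimates and the variables $\|r_i\|,a_i,\tilde y_i,\mu_{i+1}$. Given the earlier variables and $a_i$, the vector $\tilde y_i$ is Gaussian with covariance $I-d_id_i^T/\tau_i^2$ and mean
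\[
a_i\theta+(a_i^*-a_i)d_i+a_i(x^i-P_{W_i}\theta).
\]
Define an ideal law $\Pp'$ by replacing this conditional law with $\Nor(a_i\theta,I)$ and keeping all the other conditional laws. The chain rule and \eqref{eq:mom} bound the relative entropy of $\Pp$ with respect to $\Pp'$ by $C$.

Under $\Pp'$ the integer $a_i^2$ is chosen before $\tilde y_i$ is drawn. We can therefore realize $h_i$ as $Y(T_i)$, for a single Brownian motion $Y$ with drift $\theta$. For each fixed integer $T>s_i$, the vector $Y(T)/T+(1/s_i-1/T)^{1/2}\xi_i'$ has law $\Nor(\theta,I/s_i)$. Rounding to the grid increases an error by at most $5/n$. Let $F$ be the event that $s_i+1\le T_i\le n^2$ and $\err(\mu_{i+1})>u_{i+1}+5/n$ for some $i<I$. A union bound over $i$ and the values of $T_i$ gives $\Pp'(F)\le Kn^2e^{-cn}$. By the entropy inequality,
\[
\Pp(F)\le\frac{C+\log2}{\log(1/\Pp'(F))}\le\frac Cn .
\]
Suppose that \eqref{eq:T} holds and $F$ does not. If $i<I$ and $\|d_i\|^2\le u_i+5/n$, then $T_i\ge s_i+1$, and so $\|d_{i+1}\|^2\le u_{i+1}+5/n$. By induction $\|d_K\|^2\le u_I+5/n$. Finally $\err(x^K)=\|d_K\|^2+\|x^K-P_{W_K}\theta\|^2$, and the last term has mean at most $C/n$. This proves the error bound.

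\paragraph{Finite memory.}
From the data ALT needs only $\|b\|^2$, $A^Tb$, the products $A^TAe_i$ and the batch means. Indeed, these determine the Gram matrix of $b,Ae_1,\dots,Ae_i$, whose Cholesky factor gives $\|r_i\|$ and $y_i$. They are sums over rows and take $K+1$ passes. Store them with absolute error $(2mn)^{-C'}$, store the centers exactly, and take all random choices from the seed.

Outside an event of probability $C/n$, all partial sums are polynomially bounded in $mn$, and all the pivots $\|r_i\|$ are at least $1$. The memory is then at most $Cm\log(2mn)$ bits; the implementation stops if a number overflows. For large $C'$, the computed $\hat a_i$ and $h_i$ have error at most $n^{-4}$, as long as the $a_l$ and $\mu_l$ used so far agree with those of the exact run.

Couple the two runs step by step. Because of $\upsilon_i$, they choose the same $a_i$ except with probability $C/n$. The fresh noise in the $y$-step has variance at least $T_i^{-2}\ge n^{-4}$, so the two inputs to $\D_i$ can be made equal except with probability $C/n$. The guarantee is therefore preserved. \qed

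\section{Proof of Corollary~\ref{cor:groups}}\label{app:groups}
The evaluation of $M(s)$ adapts the classical one for sparse vectors \cite{DJHS}. Fix $\eps\in(0,1)$.

\paragraph{Upper bound.}
Given $Z=\theta+\xi/\sqrt s$, select the groups $G$ with $s\|Z_G\|^2>(2+\eps)\Lambda$. Keep $Z$ on their union, set the other entries to zero, and project onto $\Ball$. Fix $J_0$ groups that cover the support of $\theta$. If one of them is not selected, then $\sqrt s\|\theta_G\|\le\sqrt{(2+\eps)\Lambda}+\|\xi_G\|$. The entries set to zero thus contribute at most $(2+\eps+o(1))J_0\Lambda/s$ to the risk. Selected groups that meet the support contribute at most $\Gamma^2J_0/s$. The other selected groups contribute at most
\[
\frac Js\,\E\big[\chi^2_\Gamma\,;\ \chi^2_\Gamma>(2+\eps)\Lambda\big]=o(J_0/s).
\]
These bounds are uniform in $s$. Hence $s_*(u)\le(2+o(1))J_0\Lambda/u$, uniformly in $u$.

\paragraph{Lower bound.}
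The class $\K$ contains every $J_0$-sparse vector of $\Ball$, and $m\ge J/\Gamma$. Form $J_0$ disjoint bins of $\lfloor m/J_0\rfloor$ features. Fix $v'\in(v,1]$, and place one entry $\sqrt{v'/J_0}$ uniformly and independently in each bin. Let $s=(2-\eps)J_0\Lambda/v'$.

In a given bin, $\sqrt sZ$ is at most $\sqrt{(2-\eps/2)\Lambda}$ at the true location with probability tending to one. The number of other locations above this level is binomial, with mean tending to infinity. So the posterior weight $\varpi$ of the true location tends to zero in probability. The Bayes risk is $v'(1-\E\varpi)$, which tends to $v'>v$. Thus $s_*(v)\ge s$ for large $\Lambda$. Letting $v'\downarrow v$ and $\eps\downarrow0$ gives the formula for $n_*(v)$. Its leading coefficient is continuous in $v$, so (a) and (b) follow from Theorem~\ref{thm:minimax}.

\paragraph{Part (c).}
The class $\K$ has a $(\sigma/2)$-net of size at most $\binom J{J_0}(1+4/\sigma)^{\Gamma J_0}=e^{(1+o(1))J_0\Lambda}$. Minimize $\|Ax-b\|^2$ over this net, which requires only $A^TA$ and $A^Tb$. For fixed $x$ we have $\|Ax-b\|^2\sim(\sigma^2+\err(x))\chi^2_n$. With probability tending to one, the net point nearest to $\theta$ has squared residual at most $3\sigma^2n/2$. A point with $\err(x)>v$ has squared residual at most $2\sigma^2n$ with probability at most $(2e\sigma^2/v)^{n/2}\le e^{-3J_0\Lambda/2}$. A union bound completes the proof. \qed

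\end{document}
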